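\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\def\xh{\hat{x}}
\def\xt{\tilde{x}}
\def\cG{\mathcal{G}}
\def\cN{\mathcal{N}}
\def\cD{\mathcal{D}}
\def\cF{\mathcal{F}}
\def\cT{\mathcal{T}}

\begin{document}

\title{When Raising Removes the Rising Value Problem in Distributed Information Spreading}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The general spreading block of aggregate computing accepts changes that lie within a dead zone $D$, and otherwise raises an estimate by at least $\delta$ until it reaches a threshold $M$. Raising is meant to keep underestimates from creeping upward in steps of the shortest edge $\sigma$. Yet the convergence time proved by Mo, Dasgupta and Beal grows like $1/\sigma$ for all parameter values. This paper proves a bound for the same synchronous algorithm that is never larger and can be free of $\sigma$. For raises of exactly $\delta$ and stationary values at most $B$, the worst-case time on a given graph stays bounded as $\sigma\to0$ if and only if $D<\sigma$ and $M\ge B+(C-1)\delta$, where $C$ is the length of the longest cycle (two for a tree). For distance estimation with such raises and small $\sigma$ and $D$, we determine the worst case over $N$-node networks within a factor of eight. The new bound extends to persistent perturbations when $D$ covers the ultimate range of each estimate. Under that condition, a variant with a memory window sized from $N$ and $D/\sigma$ attains the same ultimate bounds in $3N+ND/\sigma$ rounds, however large the stationary values are.
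\end{abstract}

\section{Introduction}

Large open networks of devices must recover from faults and changes without central intervention. Aggregate computing \cite{BPV} builds such systems by composing a few self-stabilizing blocks. One of them, the $G$-block, spreads information outward from a set of sources. As other blocks consume its output, both its recovery time and its response to disturbances matter to the whole system.

The simplest $G$-block is the Adaptive Bellman-Ford (ABF) algorithm for distance estimation \cite{ABF}. It suffers from the \emph{rising value problem}: two nodes joined by a short edge can support each other's underestimates, which then gain only the length of that edge in each round. If $\sigma$ is the shortest edge length and $x_{\max}$ the largest distance, recovery may take $x_{\max}/\sigma$ rounds. To counter this, the block of \cite{VABDP} raises inconsistent estimates by at least $\delta$ until they reach a threshold $M$. Mo, Dasgupta and Beal \cite{MDB} added a dead zone $D$. They proved global uniform convergence and, for a sufficiently wide dead zone, ultimate bounds under persistent perturbations.

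Their time bound, however, still contains $x_{\max}/\sigma$, whatever the parameters. Their evidence that raising helps comes from simulation. The later bounds for asynchronous ABF in \cite{MBD} contain the same ratio, and the prescribed-time results of \cite{MQD} concern continuous-time dynamics with time-varying gains.

Other algorithms avoid the problem by other means. The gradients of \cite{CRF,BIS} have recovery times governed by the speed at which information crosses physical space. The self-stabilizing shortest path trees of \cite{GHIJ,DIJ} need $O(N)$ rounds on $N$ nodes and no knowledge of $N$. They exchange status flags and parent pointers, and their guarantees are for fixed weights. Overlapping replicates \cite{PBV} discard stale data by running several copies of a computation. None of these works determines what raising achieves.

We show that the answer depends on the length $C$ of the longest cycle. Theorem~\ref{tmain} gives a bound, under the assumptions of \cite{MDB}, that is never larger than theirs. For raises of exactly $\delta\ge D$, it is free of $\sigma$ when
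\begin{equation}\label{cond}
D<\sigma\quad\text{and}\quad M\ge x_{\max}+(C-1)\delta .
\end{equation}
Theorem~\ref{tlower} shows that, for such raises, neither condition can be relaxed on any graph. Together they give the worst-case time of distance estimation within a constant factor when $\sigma$ and $D$ are small. Theorem~\ref{trobust} extends the upper bound to perturbed graphs. Since resilience may call for $D\ge\sigma$, we also give a variant with local memory whose time bound is independent of $x_{\max}$, provided that its memory is long enough (Theorem~\ref{twindow}).

Several ideas have precedents. Tracing an underestimate back in time, and then settling nodes along shortest paths, follows \cite{MDB}. That a node should stay out of use until stale routes have died is the folklore behind hold-down timers in routing. Cycle lengths also govern the parameters of self-stabilizing unison \cite{unison}. Our slow trajectories are modeled on the circulating waves of excitable media \cite{GH}. The variant with memory adapts the feasibility tests of DUAL \cite{DUAL} and Babel \cite{Babel}.

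Section~\ref{salg} describes the algorithm and the known bound. Section~\ref{sconv} proves the new bound and Section~\ref{stight} its tightness. Section~\ref{srobust} treats perturbations, Section~\ref{sdesign} discusses design, and Section~\ref{sconc} concludes.

\section{Algorithm}\label{salg}

This section recalls the block, its stationary point and the theorem to be improved. Time starts at $0$, and $a^+=\max\{a,0\}$.

\subsection{The spreading block of \cite{MDB}}

Let $\cG=(V,E)$ be a simple undirected graph with $N\ge2$ nodes, neighbor sets $\cN(i)$ and edge values $e_{ik}=e_{ki}$. Node $i$ has a maximum value $s_i\in[0,\infty]$ and an arbitrary initial estimate $\xh_i(0)\in[0,\infty)$. In each round it computes
\begin{equation}\label{aux}
\xt_i(t+1)=\min\Big\{s_i,\ \min_{k\in\cN(i)}f(\xh_k(t),e_{ik})\Big\}
\end{equation}
and then sets
\begin{equation}\label{rule}
\xh_i(t+1)=\begin{cases}
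\xt_i(t+1)&\text{if }\xh_i(t)\ge M\text{ or}\\
&\ |\xt_i(t+1)-\xh_i(t)|\le D,\\
g(\xh_i(t))&\text{otherwise.}
\end{cases}
\end{equation}
We say that $i$ is \emph{released} if $\xh_i(t)\ge M$. It \emph{tracks} if it uses the first case with $\xh_i(t)<M$, and it is \emph{raised} if it uses the second. The following holds throughout.

\begin{assumption}\label{amain}
The graph is connected and some $s_i$ is finite. The constants $M,D\ge0$ and $\sigma,\delta>0$ are finite. Each $f(\cdot,e_{ik})$ is finite and nondecreasing, $g$ is finite, and for $a\ge0$,
\[
f(a,e_{ik})\ge a+\sigma,\qquad g(a)\ge a+\delta .
\]
\end{assumption}

By \emph{distance estimation} we mean $f(a,b)=a+b$ with all edge lengths at least $\sigma$. By \emph{constant raising} we mean $g(a)=a+\delta$.

A small example shows that raising can fail. Take distance estimation on one edge of length $\sigma$, with $s_1=s_2=B$, $\delta\ge M>B$ and $D=0$. Start from $(0,M)$. Node 1 is raised to $M$ or more while node 2 is released to $\sigma$. Next, node 2 is raised while node 1 is released to $2\sigma$. The underestimate passes back and forth for $B/\sigma$ rounds, as it would under ABF.

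\subsection{Stationary points}

The next lemma is essentially \cite[Theorem 1]{MDB}. We state it for maps that depend on the edge, as Section~\ref{srobust} needs this form.

\begin{lemma}\label{lstat}
For $k\in\cN(i)$, let $\phi_{ik}$ be finite and nondecreasing with $\phi_{ik}(a)\ge a+\sigma$. Then
\begin{equation}\label{stat}
y_i=\min\Big\{s_i,\ \min_{k\in\cN(i)}\phi_{ik}(y_k)\Big\},\quad i\in V,
\end{equation}
has a unique solution in $[0,\infty)^N$. Every node ends a simple path $l_0,\dots,l_h$ with $y_{l_0}=s_{l_0}$ and $y_{l_r}=\phi_{l_rl_{r-1}}(y_{l_{r-1}})$ for $1\le r\le h$.
\end{lemma}
\begin{proof}
Give a walk that starts at a node $j$ with $s_j<\infty$ the value obtained by applying its edge maps in turn to $s_j$. A walk with $h$ edges has value at least $h\sigma$. Hence the least value $y_i$ of a walk ending at $i$ is attained. Splitting off the last edge and using monotonicity gives (\ref{stat}).

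Any solution $y'$ obeys $y'\le y$, by induction along walks. Moving from a node with $y'_i<s_i$ to a minimizing neighbor lowers $y'$ by at least $\sigma$. Repeating this ends at a node with $y'_j=s_j$, and exhibits $y'_i$ as the value of a path of the stated kind. Thus $y'\ge y$.
\end{proof}

We call these paths \emph{shortest paths}. Let $x$ be the solution for $\phi_{ik}=f(\cdot,e_{ik})$, and let $x_{\max}=\max_ix_i$. An \emph{underestimate} is an estimate $\xh_i(t)<x_i$. The \emph{convergence time} is the first time from which $\xh(t)=x$ forever.

\subsection{The known bound and further definitions}

Let $\xh_{\min}$ be the least initial estimate among nodes with $\xh_i(0)\ne s_i$, or $\infty$ if there is none. With $\mu=\min\{\sigma,\delta\}$, put
\begin{equation}\label{T}
T=\Big\lceil\frac{(x_{\max}-\xh_{\min})^+}{\mu}\Big\rceil,\quad
\kappa(a)=\Big\lceil\frac{(M-a)^+}{\delta}\Big\rceil .
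\end{equation}
In \cite{MDB}, the layer $\cF_j$ holds the nodes whose longest shortest path has $j+1$ nodes. The effective diameter $\cD(\cG)$ is the number of layers, and $x_{j\min}$ is the least stationary value in $\cF_j$. The main result there, \cite[Theorem 2]{MDB}, is that $\xh(t)=x$ for
\begin{equation}\label{old}
t>T+\sum_{j=0}^{\cD(\cG)-1}\big(\kappa(x_{j\min})+2\big).
\end{equation}
Our bound uses the following quantities.

\begin{definition}\label{dPC}
$P$ is the largest number of nodes on a simple path of $\cG$. $C$ is the largest number of nodes on a simple cycle, with $C=2$ for a tree. $H$ is the least integer such that every node ends a shortest path with at most $H$ nodes.
\end{definition}

Thus $H\le\cD(\cG)\le P\le N$ and $C\le P$. Next comes the level below which a node needs at least $C$ rounds to reach $M$.

\begin{definition}\label{dZ}
A \emph{move} replaces $a<M$ by $g(a)$ or by a nonnegative number within $D$ of $a$. If $D<\sigma$, then $Z$ is the infimum of those $a\ge0$ from which a value of at least $M$ can be reached in at most $C-1$ moves. If $D\ge\sigma$, then $Z=0$.
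\end{definition}

Always $Z\le M$. For constant raising with $D<\sigma$ and $D\le\delta$,
\begin{equation}\label{Z}
Z=\big(M-(C-1)\delta\big)^+.
\end{equation}

\section{Global Uniform Convergence}\label{sconv}

We now bound the convergence time without perturbations. The argument has three steps.
\begin{itemize}
\item[(a)] Each underestimate descends from an initial one through a chain of nodes.
\item[(b)] Within $P$ rounds a chain revisits some node after a gap of at most $C$ rounds. Below the level $Z$, that node has been raised but not yet released, so the chain gains at least $\delta/2$.
\item[(c)] Once underestimates are gone, nodes settle in turn along any shortest path.
\end{itemize}

\subsection{Key lemmas on chains}

\begin{definition}\label{dchain}
A \emph{chain} of length $t$ is a sequence of nodes $i_0,\dots,i_t$ whose values $v_r=\xh_{i_r}(r)$ obey, for each $r<t$, either
\begin{itemize}
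\item $i_{r+1}=i_r$ and $v_{r+1}\ge v_r+\delta$, or
\item $i_{r+1}\in\cN(i_r)$ and $v_{r+1}\ge v_r+\sigma$.
\end{itemize}
A step of the second kind is a \emph{hop}.
\end{definition}

\begin{lemma}\label{lchain}
Every underestimate at time $t$ is the last value of a chain of length $t$ whose values are all underestimates.
\end{lemma}
\begin{proof}
Let $\xh_i(t+1)<x_i$. If $i$ was raised, then $\xh_i(t)\le\xh_i(t+1)-\delta$ is an underestimate. Otherwise $\xh_i(t+1)=\xt_i(t+1)<s_i$, so for some neighbor $k$,
\[
\xh_k(t)+\sigma\le f(\xh_k(t),e_{ik})=\xh_i(t+1)<x_i\le f(x_k,e_{ik}).
\]
Monotonicity gives $\xh_k(t)<x_k$. Induction on $t$ completes the proof.
\end{proof}

The next lemma is step (b). It uses only (\ref{rule}), and holds however the $\xt_i$ are generated. Put
\[
\gamma=\frac{\delta\sigma}{\sigma+D},
\]
so that $\delta/2<\gamma\le\delta$ when $D<\sigma$.

\begin{lemma}\label{lgain}
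In any chain of length at least $t+P$,
\[
v_{t+P}\ge\min\{Z,\ v_t+\gamma\}.
\]
\end{lemma}
\begin{proof}
We may assume $Z>0$, and so $D<\sigma$. Some node repeats among $i_t,\dots,i_{t+P}$, as they would otherwise form a simple path with $P+1$ nodes. Choose $a<b$ in $[t,t+P]$ with $i_a=i_b=i$ and $n=b-a$ minimal. Values increase along a chain, so it suffices to show that $v_a\ge Z$ or $v_b-v_a\ge\gamma$. If $n=1$, then $v_b-v_a\ge\delta$.

Let $n\ge2$ and $v_a<Z$. By minimality, $i_a,\dots,i_{b-1}$ are distinct and all $n$ steps are hops. They go back and forth along one edge or around a simple cycle. Hence
\begin{equation}\label{hops}
n\le C,\qquad v_b-v_a\ge n\sigma .
\end{equation}

Now follow the estimate of node $i$ itself. It is below $M$ at times $a,\dots,b-1$. Indeed, at a first violation, at most $n-1\le C-1$ moves would have led from $v_a<Z$ to $M$ or beyond, contrary to Definition~\ref{dZ}. So $i$ tracks or is raised in each of its $n$ updates between times $a$ and $b$.

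By (\ref{hops}) its net increase exceeds $nD$, so it is raised at least once. That update adds at least $\delta$, and no update subtracts more than $D$. Using (\ref{hops}) again,
\[
v_b-v_a\ge\delta-nD\ge\delta-\frac{D}{\sigma}(v_b-v_a).
\]
This gives $v_b-v_a\ge\gamma$.
\end{proof}

\subsection{The lifetime of underestimates}

For $y\ge0$ define
\begin{equation}\label{tau}
\tau(y)=P\Big\lceil\frac{\min\{y,Z\}}{\gamma}\Big\rceil+\Big\lceil\frac{(y-Z)^+}{\mu}\Big\rceil,
\end{equation}
and let $T^*=\min\{T,\tau(x_{\max})\}$.

\begin{lemma}\label{lunder}
A chain of length $t\ge\tau(y)$ has $v_t\ge y$. There is no underestimate at any time $t\ge T^*$.
\end{lemma}
\begin{proof}
Lemma~\ref{lgain} gives $v_{qP}\ge\min\{Z,q\gamma\}$ by induction on $q$. So the first term of (\ref{tau}) suffices to reach $\min\{y,Z\}$. Each further step adds at least $\mu$, which proves the first claim.

An initial underestimate is below its maximum value and hence is at least $\xh_{\min}$. The chain of Lemma~\ref{lchain} thus also obeys $v_t\ge\xh_{\min}+t\mu$. For $t\ge T^*$, one of the two bounds gives $v_t\ge x_{\max}$, which no underestimate satisfies.
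\end{proof}

\subsection{Proof of convergence}

Step (c) rests on the following lemma. It too uses only (\ref{rule}).

\begin{lemma}\label{lsettle}
Let $0\le U-L\le D$. Suppose that $\xh_i(t_1)\ge L$ and that $\xt_i(t+1)\in[L,U]$ for all $t\ge t_1$. Then $\xh_i(t)\in[L,U]$ for all $t\ge t_1+\kappa(L)+1$.
\end{lemma}
\begin{proof}
After $\kappa(L)$ consecutive raises the estimate is at least $M$. So one of the first $\kappa(L)+1$ updates uses the first case of (\ref{rule}), and puts $\xh_i$ in $[L,U]$. From then on $|\xt_i(t+1)-\xh_i(t)|\le D$, and the first case always applies.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{tmain}
Consider (\ref{aux}), (\ref{rule}) under Assumption~\ref{amain}. If $l_0,\dots,l_h=i$ is any shortest path, then $\xh_i(t)=x_i$ for all
\begin{equation}\label{new}
t\ge T^*+\sum_{r=0}^{h}\big(\kappa(x_{l_r})+1\big).
\end{equation}
In particular, if $D<\sigma$ and $x_{\max}\le Z$, the convergence time from any initial estimates is at most
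\begin{equation}\label{free}
P\Big\lceil\frac{2x_{\max}}{\delta}\Big\rceil+H\Big(\Big\lceil\frac M\delta\Big\rceil+1\Big).
\end{equation}
\end{theorem}
\begin{proof}
For $t\ge T^*$, Lemma~\ref{lunder} gives $\xh(t)\ge x$. Monotonicity and (\ref{stat}) then give $\xt(t+1)\ge x$. As $\xt_{l_0}(t+1)\le s_{l_0}=x_{l_0}$, Lemma~\ref{lsettle} applies to $l_0$ with $t_1=T^*$ and $L=U=x_{l_0}$.

Suppose that $l_{r-1}$ holds its stationary value from time $t_1\ge T^*$ on. Then for $t\ge t_1$,
\[
\xt_{l_r}(t+1)\le f(x_{l_{r-1}},e_{l_rl_{r-1}})=x_{l_r},
\]
and Lemma~\ref{lsettle} applies to $l_r$. This proves (\ref{new}) by induction. Finally, (\ref{free}) follows from $\gamma>\delta/2$ and $\kappa\le\lceil M/\delta\rceil$.
\end{proof}

The nodes of a shortest path with fewest nodes lie in distinct layers $\cF_j$, and $T^*\le T$. So for such paths (\ref{new}) is never larger than (\ref{old}). As $\sigma\to0$, (\ref{old}) diverges whenever $x_{\max}-\xh_{\min}$ stays above a positive constant, while (\ref{free}) does not involve $\sigma$.

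\subsection{Distance estimation}

For distance estimation, a larger threshold also removes the factor $P$ from (\ref{free}).

\begin{theorem}\label{tdist}
Consider distance estimation with constant raising, $D<\sigma$ and $M\ge x_{\max}+2N\delta$. There is no underestimate at any time $t\ge2N+6x_{\max}/\delta$, and the convergence time is at most $(H+6)(\lceil M/\delta\rceil+1)$.
\end{theorem}
\begin{proof}
Let $m(t)$ be the least underestimate at time $t$. By Lemma~\ref{lchain}, it is defined on an initial interval of times and increases there. Call round $t$ \emph{slow} if $m(t+1)<m(t)+\delta/3$.

In a slow round, a node $j$ holding the underestimate $m(t+1)$ was not raised. So $m(t+1)=\xh_k(t)+e$, where $k$ is a neighbor with an underestimate and $e=e_{jk}$. Hence
\begin{equation}\label{slow}
\xh_k(t)<m(t)+\delta/3,\qquad D<e<\delta/3 .
\end{equation}
Charge the round to $k$. We claim that $k$ is not charged in the next $2N$ rounds. As $\xh_k(t)<M$, it tracks or is raised.

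If $k$ tracks, then $\xh_k(t+1)\le\xh_k(t)+D<m(t+1)$. This value is not an underestimate, so $x_k<m(t+1)$. As $m$ increases, $k$ never holds an underestimate again.

If $k$ is raised, then for $1\le r\le2N$,
\begin{equation}\label{gap}
\xh_k(t+r)=\xh_k(t)+r\delta\ge\xh_j(t+r)+\delta-e .
\end{equation}
This holds for $r=1$. Suppose it holds for some $r<2N$. Both estimates are then below $M$, and $\xt_k(t+r+1)\le\xh_j(t+r)+e$ lies at least $\delta-2e>D$ below $\xh_k(t+r)$. So $k$ is raised again, while $\xh_j$ grows by at most $\max\{\delta,D\}=\delta$. This proves (\ref{gap}).

If $\xh_k(t+r)<x_k$, then (\ref{gap}) gives $\xh_j(t+r)<x_k-e\le x_j$. Thus $\xh_k(t+r)\ge m(t+r)+\delta-e$, and by (\ref{slow}) node $k$ cannot be charged in round $t+r$. The claim follows.

So at most $N$ of any $2N$ consecutive rounds are slow, and over these rounds $m$ gains at least $N\delta/3$. As $0\le m<x_{\max}$, underestimates are gone by time
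\[
2N\Big\lceil\frac{3x_{\max}}{N\delta}\Big\rceil\le2N+\frac{6x_{\max}}{\delta}\le\frac{6M}{\delta}.
\]
The proof of Theorem~\ref{tmain} applies with this time in place of $T^*$.
\end{proof}

\section{Tightness of the Bounds}\label{stight}

This section concerns distance estimation with constant raising. Fix $B>0$. Let $\cT(\cG)$ be the largest convergence time on $\cG$ over all edge lengths of at least $\sigma$, all maximum values giving $x_{\max}\le B$, and all initial estimates.

\begin{theorem}\label{tlower}
Suppose that $\sigma\le\delta/4$.
\begin{itemize}
\item[(A)] If $D\ge\sigma$ or $\cG$ is complete, then $\cT(\cG)\ge(B-Z)^+/\sigma$.
\item[(B)] If $D<\sigma$ and $B>Z$, then $\cT(\cG)\ge\eta/\sigma-C$, where $\eta>0$ depends only on $M$, $\delta$ and $B$.
\item[(C)] If $1\le h\le P$ and $b=h\sigma+D\le B$, then some instance on $\cG$ with $H=h$ and $x_{\max}\le b$ has convergence time $h(\kappa(b)+1)$.
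\end{itemize}
\end{theorem}
\begin{proof}
In (A) and (B) take $s_i=B$ for all $i$, so that $x_i=B$.

(A) Give all edges length $\sigma$. If $D\ge\sigma$, start all nodes at $0$. None is ever raised, and $\xh_i(t)=\min\{t\sigma,B\}$.

Now let $D<\sigma$ and let $\cG$ be complete, so that $C=N$. Assume $Z<B$, and start the nodes at $Z+j\delta$, $0\le j<N$. We show that the least estimate at time $t$ is $m_t=Z+t\sigma$ whenever $m_t\le B$, which proves (A). While $m_t<M$, we also maintain two properties:
\begin{itemize}
\item[(i)] each estimate equals $m_t$ or is at least $m_t+\delta-\sigma$;
\item[(ii)] each of $0,\dots,\kappa(m_t)$ equals $\kappa(\xh_i(t))$ for some $i$.
\end{itemize}
Both hold initially, as $\kappa(Z)\le N-1$ by (\ref{Z}).

Suppose $m_{t+1}\le B$. If $m_t\ge M$, all nodes are released and the new minimum is $m_{t+1}$. Let $m_t<M$. A node holding $m_t$ has $\xt_i\ge m_t+\sigma$ and is raised. Any other node has $\xt_i=m_{t+1}$, which by (i) is at least $\delta-2\sigma>D$ below its estimate. So every node below $M$ is raised. The remaining nodes, which exist by (ii), are released to $m_{t+1}$. This preserves (i). The raised nodes supply the values $0,\dots,\kappa(m_t)-1$ of $\kappa$, and the released ones supply $\kappa(m_{t+1})\le\kappa(m_t)$. This preserves (ii).

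(B) Let $q\ge0$ be the least integer with $B+q\delta>M$. By (\ref{Z}), $q\le C-1$. Put
\[
\eta=\min\{\delta/2,\ B,\ B+q\delta-M\}.
\]
If $q=0$, give all edges length $\sigma$ and start all nodes at $B-\eta\ge M$. They are released in every round and gain at most $\sigma$.

If $q\ge1$, every $w\in[B-\eta,B)$ obeys
\begin{equation}\label{band}
w+(q-1)\delta<M\le w+q\delta,\qquad w+\delta>B+D .
\end{equation}
For $q\ge2$, choose a cycle with $n=C$ nodes. For $q=1$, choose one edge and regard it as a cycle with $n=2$. Index its nodes by the integers modulo $n$. Give its edges length $\sigma$ and all other edges length $B+\sigma$, so that the latter never affect (\ref{aux}). Nodes off the cycle start at $B$.

Put $\ell=n-q\ge1$ and $w_p=B-\eta+(p+q)\sigma$. Consider the wave
\begin{equation}\label{wave}
\xh_p(t)=w_p+(t-p)^+\delta,\quad t-q\le p\le t+\ell-1,
\end{equation}
and use it at $t=0$ as the initial condition. Suppose it holds at $t$ and that $w_{t+\ell}<B$. By (\ref{band}) the nodes act as follows.
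\begin{itemize}
\item Node $t-q\equiv t+\ell$ is released. One neighbor on the cycle holds $w_{t+\ell-1}$. If $q\ge2$, the other exceeds $B$. So its new estimate is $w_{t+\ell}$.
\item A node with $t-q<p<t$ lies strictly between $B+D$ and $M$. As $\xt_p\le B$, it is raised.
\item Node $t$ holds the least value $w_t<M$ on the cycle. So $\xt_t\ge w_t+\sigma$, and it is raised.
\item A node with $t<p<t+\ell$ has $\xt_p=w_{p-1}+\sigma=w_p$ and keeps its estimate.
\end{itemize}
Thus (\ref{wave}) holds at $t+1$. An underestimate is therefore present whenever $w_{t+\ell-1}<B$, that is, whenever $(t+n-1)\sigma<\eta$. This proves (B).

(C) Choose a simple path $l_0,\dots,l_{h-1}$. Give its edges length $\sigma$ and all others length $2b$. Let $s_{l_0}=0$ and $s_i=b$ otherwise. Then $x_{l_r}=r\sigma$, all other stationary values are $b$, and $H=h$. Start all nodes at $b$.

Suppose that $l_0,\dots,l_{r-1}$ hold their stationary values and all other nodes hold $b$. Node $l_r$ has $\xt_{l_r}=r\sigma<b-D$. It is raised $\kappa(b)$ times and then released to $r\sigma$. Until then its estimate is at least $b$, so no other node changes. Each of the $h$ nodes thus takes exactly $\kappa(b)+1$ rounds.
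\end{proof}

For small $b$ we have $\kappa(b)=\lceil M/\delta\rceil$. So the factor $H+6$ in Theorem~\ref{tdist} cannot be lowered below $H$. Combining the upper and lower bounds gives the following.

\begin{corollary}\label{csharp}
Consider distance estimation with constant raising.
\begin{itemize}
\item[(A)] Fix $\cG$, $M$, $\delta$ and $B$, and let $D$ depend on $\sigma$ in any way. Then $\cT(\cG)$ stays bounded as $\sigma\to0$ if and only if $M\ge B+(C-1)\delta$ and $D<\sigma$ for all small $\sigma$.
\item[(B)] Let $\sigma\le\delta/4$ and $N\sigma+D\le\min\{B,\delta\}$. Put $Z_N=(M-(N-1)\delta)^+$ if $D<\sigma$, and $Z_N=0$ otherwise. The maximum $\cT_N$ of $\cT(\cG)$ over $N$-node graphs obeys
\end{itemize}
\begin{align*}
\cT_N&\ge\max\Big\{\frac{(B-Z_N)^+}{\sigma},\ \frac{NM}{\delta},\ N\Big\},\\
\cT_N&\le\frac{(B-Z_N)^+}{\sigma}+\frac{3NM}{\delta}+3N+1 .
\end{align*}
\end{corollary}
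\begin{proof}
Part (A) follows from (\ref{Z}), (\ref{free}) and Theorem~\ref{tlower}(A), (B). For the lower bound in (B), apply Theorem~\ref{tlower}(A), (C) to the complete graph with $h=N$. Here $b\le\delta$, so $\kappa(b)+1\ge\max\{1,M/\delta\}$.

For the upper bound, every $N$-node graph has $Z_N\le Z\le M$. Hence
\[
\tau(x_{\max})\le N(2M/\delta+1)+(B-Z_N)^+/\sigma+1,
\]
while the sum in (\ref{new}) is at most $N(M/\delta+2)$.
\end{proof}

The two bounds on $\cT_N$ differ by a factor of at most eight, and have the same coefficient of $1/\sigma$.

\section{Robustness Under Perturbations}\label{srobust}

We now replace $e_{ik}$ in (\ref{aux}) by any $e_{ik}(t)$ with $|e_{ik}(t)-e_{ik}|\le\epsilon$. The perturbations need not be symmetric. The proofs for this section appear in the Appendix.

\begin{assumption}\label{apert}
For each edge and each $b$ with $|b-e_{ik}|\le\epsilon$, the map $f(\cdot,b)$ is nondecreasing and $f(a,b)\ge a+\sigma$. The supremum $f^+_{ik}(a)$ of $f(a,b)$ over these $b$ is finite.
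\end{assumption}

For distance estimation with shortest edge $e_{\min}>\epsilon$, this holds with $\sigma=e_{\min}-\epsilon$. Let $f^-_{ik}$ be the corresponding infimum. Let $X$ and $X^+$ be the solutions of (\ref{stat}) for $f^-$ and $f^+$, and put $X_{\max}=\max_iX_i$.

\begin{definition}\label{dforest}
A \emph{reference forest} is a rooted spanning forest of $\cG$ whose roots have finite maximum values. Put $U_i=s_i$ at a root, and $U_i=f^+_{ik}(U_k)$ if $k$ is the parent of $i$. Let $H_U$ be the largest number of nodes on a forest path that starts at a root.
\end{definition}

By the description of solutions in the proof of Lemma~\ref{lstat}, $X\le X^+\le U$. We require that the dead zone cover this range:
\begin{equation}\label{dead}
D\ge\max_{i\in V}\,(U_i-X_i).
\end{equation}

\subsection{The raising block}

Let $T^-$ be $T$ of (\ref{T}) with $X_{\max}$ in place of $x_{\max}$.

\begin{theorem}\label{trobust}
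Consider (\ref{aux}), (\ref{rule}) under Assumptions~\ref{amain} and~\ref{apert}, with a reference forest obeying (\ref{dead}). If $l_0,\dots,l_h=i$ is the forest path from a root to $i$, then $X_i\le\xh_i(t)\le U_i$ for all
\[
t\ge\min\{T^-,\tau(X_{\max})\}+\sum_{r=0}^h\big(\kappa(X_{l_r})+1\big).
\]
If $D<\sigma$ and $X_{\max}\le Z$, this time is at most $P\lceil2X_{\max}/\delta\rceil+H_U(\lceil M/\delta\rceil+1)$.
\end{theorem}

This contains \cite[Theorem 3]{MDB}. That theorem also assumes that $f$ is nondecreasing in its second argument, with Lipschitz constants $L_2$ and $L_1$ in its first and second arguments. Write $W(n)=\sum_{j=0}^{n-1}L_2^j$, and let $\cG^-$ have edge values $e_{ik}-\epsilon$. Choose a forest of shortest paths of $\cG$ with fewest nodes. Induction along the forest and \cite[Lemma 13]{MDB} give, respectively,
\begin{align*}
U_i-x_i&\le L_1\epsilon\,W(\cD(\cG)-1),\\
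x_i-X_i&\le L_1\epsilon\,W(\cD(\cG^-)-1).
\end{align*}
In \cite{MDB}, $D$ must be at least the sum of the right sides, which implies (\ref{dead}). The ultimate bound there is their maximum. The time bound there contains $T^-$ for all parameter values.

A forest of shortest paths for $f^+$ gives $U=X^+$ instead. If $f$ is monotone in its second argument, the interval $[X_i,X_i^+]$ cannot be narrowed, since constant perturbations make its endpoints stationary.

\subsection{A spreading block with memory}

For large perturbations, (\ref{dead}) conflicts with $D<\sigma$. The next result shows that when $\epsilon\ge e_{\min}/3$, no other function of the two arguments of (\ref{rule}) resolves the conflict.

\begin{proposition}\label{pmem}
Let $f(a,b)=a+b$ and $0<\sigma\le2\epsilon$. Let all nodes use $\xh_i(t+1)=\Phi(\xt_i(t+1),\xh_i(t))$ for some $\Phi:[0,\infty)^2\to[0,\infty)$. Suppose that on every two-node network with $s=(0,\infty)$ and edge length at least $\sigma+\epsilon$, unperturbed trajectories reach $x$ in finite time and perturbed ones eventually stay within $\epsilon$ of $x$. Then with $s=(B,B)$ and edge length $\sigma+\epsilon$, some perturbed trajectory needs at least $(B-3\epsilon)/\sigma-2$ rounds to come within $\epsilon$ of $x$.
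\end{proposition}

Local memory removes this dependence on $B$. Fix an integer $K\ge1$ and let
\[
a_i(t)=\min\{\xh_i(r):\ t-K<r\le t\}.
\]
Keep (\ref{aux}), and replace (\ref{rule}) by
\begin{equation}\label{window}
\xh_i(t+1)=\begin{cases}
\xt_i(t+1)&\text{if }\xt_i(t+1)\le a_i(t)+D,\\
s_i&\text{otherwise.}
\end{cases}
\end{equation}
Estimates now lie in $[0,\infty]$, with $f(\infty,b)=\infty$. The stored values for $r\le0$ are arbitrary. Each node still broadcasts only its estimate, and $M$ and $\delta$ play no role. Define
\[
\Lambda=N\Big(\Big\lfloor\frac{D}{2\sigma}\Big\rfloor+1\Big).
\]
Put $T_w=\min\{\Lambda,\lceil X_{\max}/\sigma\rceil\}$ if $K\ge\Lambda$, and $T_w=\lceil X_{\max}/\sigma\rceil$ otherwise.

\begin{theorem}\label{twindow}
Consider (\ref{aux}), (\ref{window}) under Assumptions~\ref{amain} and~\ref{apert}, with a reference forest obeying (\ref{dead}). From any initial memory, $X_i\le\xh_i(t)\le U_i$ for all $i\in V$ and all $t\ge T_w+K+H_U$. For $K=\Lambda$ this time is at most
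\[
2\Lambda+H_U\le3N+ND/\sigma .
\]
\end{theorem}

When $\epsilon=0$, a forest of shortest paths has $X=U=x$. The theorem then gives exact convergence for every $D\ge0$ and $K\ge1$.

\section{Design Choices and Discussion}\label{sdesign}

The bound (\ref{old}) favors large raises, and \cite{MDB} accordingly points to $\delta\ge M$ as a way to speed convergence. That choice gives $Z=0$, and its worst case is as slow as that of ABF. What matters is the \emph{number} of raises that fit between $x_{\max}$ and $M$. By Corollary~\ref{csharp}, one suffices on a tree, while $N-1$ are needed on a graph with a Hamiltonian cycle.

Suppose that only $N$ and $B\ge x_{\max}$ are known. Constant raising with
\[
\delta=2B,\quad M=B+(N-1)\delta,\quad D<\min\{\sigma,\delta\}
\]
converges within $N^2+2N$ rounds, by (\ref{free}). This is nearly the best possible for constant raising. Any fixed $M$ and $\delta$ that keep $\cT_N$ bounded as $\sigma\to0$ obey $M\ge B+(N-1)\delta$. Then $\kappa(b)\ge N$ for $b<B$, and Theorem~\ref{tlower}(C) gives $\cT_N\ge N^2+N$ for small $\sigma$.

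For distance estimation, the dead zone $D=(\cD(\cG)+\cD(\cG^-)-2)\epsilon$ of \cite{MDB} satisfies (\ref{dead}). While it stays below $e_{\min}-\epsilon$, resilience is compatible with a time bound free of $\sigma$. Its cost in (\ref{tau}) is the factor $\delta/\gamma<2$.

For larger perturbations one can use (\ref{window}) with the same $D$ and $K=\Lambda$. For every $\epsilon\le e_{\min}/2$, it attains the ultimate bounds of \cite{MDB} within $N(\cD(\cG)+\cD(\cG^-)+1)$ rounds. If $D<2\sigma$, it needs at most $3N$. This is optimal within a constant factor, since a change at one end of a line takes $N-1$ rounds to reach the other. We do not claim that the term $ND/\sigma$ is optimal.

These fast guarantees need prior information: bounds on $C$ and on the stationary values for (\ref{rule}), and bounds on $N$ and $D/\sigma$ for (\ref{window}). If that information is wrong, both blocks still converge, and they remain ultimately bounded under (\ref{dead}).

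\section{Conclusion}\label{sconc}

We have sharpened the convergence and robustness theorems of \cite{MDB} so that, for suitable parameters, their time bounds no longer depend on the shortest edge. For constant raising, the conditions under which this happens are necessary on every graph, and are set by the dead zone and the longest cycle. A variant with a sufficiently long memory keeps the same ultimate bounds, with a recovery time independent of the size of the stationary values. All results assume synchronous rounds. The corresponding thresholds under delays and asynchrony remain to be found.

\appendix

Call an estimate \emph{low} if $\xh_i(t)<X_i$. Two of the proofs use the following fact. If $\xt_i(t+1)<X_i$, then the minimum in (\ref{aux}) is attained at a neighbor $k$, since $X_i\le s_i$. Therefore
\begin{equation}\label{low}
\xh_k(t)+\sigma\le f^-_{ik}(\xh_k(t))\le\xt_i(t+1)<f^-_{ik}(X_k),
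\end{equation}
and $\xh_k(t)$ is low by monotonicity.

\medskip\noindent
{\bf Proof of Theorem~\ref{trobust}:}
A low estimate produced by a raise comes from a low estimate of the same node. Any other low estimate after time $0$ comes from a low estimate of a neighbor, by (\ref{low}). So each low estimate at time $t$ ends a chain of length $t$ whose first value is low, and hence at least $\xh_{\min}$.

Lemma~\ref{lgain} and the first claim of Lemma~\ref{lunder} do not depend on how $\xt$ is generated. For $t\ge\min\{T^-,\tau(X_{\max})\}$, the chain would thus have $v_t\ge X_{\max}$. So at all such times $\xh(t)\ge X$, and $\xt(t+1)\ge X$ by (\ref{low}).

The root obeys $\xt_{l_0}(t+1)\le s_{l_0}=U_{l_0}$. If $k$ is the parent of $j$ and $\xh_k(t)\le U_k$, then
\begin{equation}\label{up}
\xt_j(t+1)\le f^+_{jk}(U_k)=U_j .
\end{equation}
By (\ref{dead}), Lemma~\ref{lsettle} applies to $l_0,\dots,l_h$ in turn, with the intervals $[X_{l_r},U_{l_r}]$. This gives the stated time. The last claim follows as (\ref{free}) did. \hfill$\square$

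\medskip\noindent
{\bf Proof of Proposition~\ref{pmem}:}
Fix $a\ge a_0=\sigma+2\epsilon$ and take $s=(0,\infty)$. Hold the edge length at $a$ until the state is $(0,a)$, which takes finite time. Set it to $a+\sigma$ for one round, and repeat. The second node then holds $\Phi(a+\sigma,a)$ infinitely often.

As $\sigma\le2\epsilon$, this sequence of lengths is an admissible perturbation of both nominal lengths $a+\epsilon$ and $a+\sigma-\epsilon$. Both are at least $\sigma+\epsilon$. The two ultimate bounds give
\[
a\le\Phi(a+\sigma,a)\le a+\sigma .
\]

Now take $s=(B,B)$, perturb the edge to the constant length $\sigma$, and start both nodes at $a_0$. The estimates stay equal. While they are at most $B-\sigma$, they gain between $0$ and $\sigma$ in each round. Reaching $B-\epsilon$ therefore takes at least $(B-\sigma-\epsilon-a_0)/\sigma=(B-3\epsilon)/\sigma-2$ rounds. \hfill$\square$

\medskip\noindent
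{\bf Proof of Theorem~\ref{twindow}:}
As $s_i\ge X_i$, a low estimate after time $0$ comes from the first case of (\ref{window}). By (\ref{low}), a low estimate at time $t$ thus ends a chain $i_0,\dots,i_t$ of low estimates, all of whose steps are hops. In particular $t\sigma\le v_t<X_{\max}$.

Suppose that $K\ge\Lambda$ and $t\ge\Lambda$. Among $i_0,\dots,i_\Lambda$, some node $i$ occurs at least $\lfloor D/(2\sigma)\rfloor+2$ times. Its occurrences are at least two rounds apart. So the first and last of them, at times $p$ and $q$, obey
\[
D/\sigma<q-p\le\Lambda\le K .
\]
Hence $a_i(q-1)\le\xh_i(p)=v_p$, and the first case of (\ref{window}) gives $v_q\le v_p+D$. But $v_q\ge v_p+(q-p)\sigma>v_p+D$, a contradiction. So for every $K$ there is no low estimate at any time $t\ge T_w$.

It follows that $a_j(t)\ge X_j$ for all $j$ and all $t\ge T_w+K-1$. At these times, by (\ref{dead}), any $\xt_j(t+1)\le U_j$ passes the test in (\ref{window}). Each root has $\xh_j(t)\le s_j=U_j$ for $t\ge1$. By (\ref{up}) and induction, a node $j$ at depth $r$ in the forest has $\xh_j(t)\le U_j$ for $t\ge T_w+K+r$. As $r<H_U\le N$, the theorem follows. \hfill$\square$

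\end{document}
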